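# Copy or Forget: A Sharp Comparison of Gumbel-Max Counterfactuals with Fresh Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far a counterfactual trajectory drawn from a Gumbel-Max structural causal model (SCM) can differ from a fresh simulation, started where the two policies first disagree. Our answer does not depend on the horizon, the number of states, or the dynamics. Consider any event on which the observed and counterfactual trajectories never again occupy the same state at the same time. If it has probability $\alpha$ under fresh simulation, then it has probability at most $\alpha^{0.729\ldots}$ under the SCM. The exponent is $1-1/s_*$, where $s_*$ is the positive root of $s+2^{2-s}=4$, and it is optimal. For trajectories that may share states, we show that their mutual information equals the expected surprisal of the shared states, less at most $1.7$ nats per expected shared state. The proofs rest on a sharp moment inequality for planar convex sets.

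## 1. Introduction

Suppose a model reports that a patient who died would have recovered under another policy. How much of that report is about this patient? We could have ignored the rest of the record and simulated a new patient from the same state. Would the story have been very different?

Oberst & Sontag (2019) produce such reports with the Gumbel-Max SCM, which infers the noise behind each observed transition and reuses it under the new policy. The counterfactual agrees with the record until the actions differ. After that, its relation to the record is less clear. Kazemi et al. (2024) point out that an observed transition has no influence when the two worlds' transition distributions have disjoint supports. When the supports overlap, however, the observation can distort the probability of every counterfactual state. One might expect these distortions to accumulate over a long episode, until the counterfactual is closely tailored to the patient.

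Our main *conceptual* contribution is to show that this expectation is wrong. The information that a Gumbel-Max counterfactual carries about the record is accounted for by the states that it copies exactly. While it copies nothing, it stays within a universal power law of fresh simulation.

Our main *theoretical* contribution is to find that power law. We prove a sharp moment inequality for a single transition, and show that it passes to whole trajectories without loss. The optimal exponent, $0.729\ldots$, is approached by an environment with three states and two actions.

Section 2 sets up the comparison, Section 3 states the results, and Section 4 discusses earlier work. Section 5 analyzes the three-state environment and proves the optimality claims. All other proofs are in the appendix.

## 2. Preliminaries

### 2.1 Gumbel-Max SCMs

**Notation:** The state space $\mathcal S$ is finite, logarithms are natural, $z_+=\max(z,0)$, and $0^0=1$.

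**Definition 1 (Gumbel-Max Coupling).** Let $p,q$ be distributions on $\mathcal S$, and let $(g_i)_{i\in\mathcal S}$ be independent standard Gumbel variables. Set
$$Y=\arg\max_i\{\log p_i+g_i\},\qquad Y'=\arg\max_i\{\log q_i+g_i\}.$$
We write $\pi_{ij}=\Pr(Y=i,Y'=j)$ and $\kappa=\Pr(Y=Y')$.

Here $Y\sim p$ is the observed outcome and $Y'\sim q$ is the counterfactual one.

### 2.2 Counterfactual and Fresh Trajectories

**Definition 2 (Trajectory Pair).** Let $X_0,X_0'$ be independent seeds taking finitely many values. For $t=1,\dots,T$, let $p_t$ be a distribution on $\mathcal S$ determined by $X_0,\dots,X_{t-1}$, and let $q_t$ be one determined by $X'_0,\dots,X'_{t-1}$. Draw $(X_t,X_t')$ from the Gumbel-Max coupling of $p_t$ and $q_t$, using new Gumbel variables at each step. We write $\mathbb P$ for the law of $(X,X')$, and $\mathbb Q$ for the product of its two marginals.

Under $\mathbb P$, the conditional law of $X'$ given $X$ is the counterfactual distribution. Under $\mathbb Q$, the trajectory $X'$ is a fresh simulation.

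To apply this to a partially observable Markov decision process, condition on both worlds, including their hidden states, up to the first disagreement in actions. Then restart the clock. We take observations and rewards to be functions of states and actions. The policies may depend on history. The seeds hold their future randomization, which we require to be independent across the two worlds. This is automatic for a deterministic target policy, such as the one in the experiments of Oberst & Sontag.

**Definition 3 (Coincidences).** A *coincidence* is a time $t\ge1$ with $X_t=X_t'$. Let $N$ be the number of coincidences. Their total *surprisal* is
$$J=\sum_{t\ge1:\,X_t=X'_t}\log\frac1{\max\{p_t(X_t),\,q_t(X_t)\}}.$$

### 2.3 Counterfactual Stability Does Not Imply Forgetting

A general SCM can remember everything while copying nothing. Take two actions, with $p$ uniform on $\{1,2\}$ and $q$ uniform on $\{3,4\}$, and let $Y'=Y+2$. This inverse-CDF mechanism satisfies the counterfactual stability condition of Oberst & Sontag, because the outcome only moves to a category with a larger likelihood ratio. Repeated for $T$ steps, it produces no coincidences. Yet the event that $X'_t=X_t+2$ for every $t\geq1$ has probability one, against $2^{-T}$ under fresh simulation.

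## 3. Gumbel-Max SCMs Copy or Forget

We first describe one transition geometrically (Section 3.1) and bound its departure from independence (Section 3.2). We then turn to trajectories (Sections 3.3–3.5).

### 3.1 Geometry of a Single Transition

Discard the categories with $p_i=q_i=0$, and put $r_i=q_i/p_i\in[0,\infty]$. Define
$$\ell(u,v)=\sum_i\max(p_iu,q_iv),\qquad K=\{(u,v)\in[0,\infty)^2:\ell(u,v)\le1\}.$$
The set $K$ is convex. Since $\max(u,v)\le\ell(u,v)\le u+v$, it contains the unit triangle and lies in the unit square. Let
$$L=2\,\mathrm{area}(K)\in[1,2],\qquad x_i=2\,\mathrm{area}\big(K\cap\{u/v<r_i\}\big),\qquad w_{ij}=(x_j-x_i)_+ .$$

**Lemma 1 (Area Formula).** For $i\ne j$, we have $\pi_{ij}=p_iq_jw_{ij}$.

Thus $w_{ij}$ is the factor by which observing $i$ changes the probability of a different counterfactual state $j$. Let $W=w_{ij}$ with $i\sim p$ and $j\sim q$ drawn *independently*. As $w_{ii}=0$, we have $\mathbb EW=1-\kappa$.

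**Lemma 2 (Low Moments).** Put $\eta=L-1$. Then $0\le W\le L$, and:

- (a) $\kappa\le\eta$ and $\mathbb EW^2=1-\eta$;
- (b) $\mathbb EW^3\le1-\frac12\eta-\frac34\eta^2+\frac14\eta^3$;
- (c) $\mathbb E(1-W)_+\le2\kappa$;
- (d) $\frac12\min(p_i,q_i)\le\pi_{ii}\le\min(p_i,q_i)$ for every $i$.

### 3.2 A Sharp Moment Inequality

Define
$$\lambda(s)=4-s-2^{2-s}.$$
This function is concave, with $\lambda(0)=0$, $\lambda(3)=1/2$ and $\lambda(3.7)<0$. It therefore has a unique positive root $s_*$. Numerically,
$$s_*\approx3.690,\qquad\gamma_*:=1-1/s_*\approx0.729.$$

**Theorem 1.** For all $p,q$ and all $s\in[3,s_*]$,
$$\mathbb EW^s+\lambda(s)\,\kappa\le1 .$$
The coefficient $\lambda(s)$ cannot be increased. In particular $\mathbb EW^{s_*}\le1$, while for each $s>s_*$ there are $p,q$ with $\mathbb EW^s>1$.

The factor $W$ can exceed one, so its product along a trajectory can be exponentially large. Theorem 1 says that each such gain is offset by the chance of a coincidence or of a small factor. The bound must be exactly one to be useful here, since any larger constant would compound with the horizon.

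### 3.3 Comparison of Trajectories

**Theorem 2.** Consider any trajectory pair.

- (a) Every event $A\subseteq\{N=0\}$ satisfies
$$\mathbb P(A)\le\mathbb Q(A)^{\gamma_*}.$$
- (b) The exponent is optimal. For every $\gamma>\gamma_*$ and $C<\infty$, there are an MDP with three states, two constant policies, a horizon, and an event $A\subseteq\{N=0\}$ with $\mathbb P(A)>C\,\mathbb Q(A)^\gamma$.
- (c) For an arbitrary event $A$ and $s\in[3,s_*)$,
$$\mathbb P(A)\le\Big(\mathbb E_{\mathbb Q}\big[\mathbf 1_A\,e^{J}\lambda(s)^{-N/(s-1)}\big]\Big)^{1-1/s}.$$

At $s=3$, part (c) reads $\mathbb P(A)\le(\mathbb E_{\mathbb Q}[\mathbf 1_Ae^J2^{N/2}])^{2/3}$. Each coincidence is charged its surprisal plus half a bit, and the other steps are free.

The comparison also holds for most individual records.

**Corollary 1 (Individual Episodes).** Let the record $O$ be any function of $X$, and let $\delta\in(0,1)$. Outside a set of records $o$ of probability at most $\delta$, every set $B$ of trajectories satisfies
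$$\mathbb P(X'\in B,\ N=0\mid O=o)\le\delta^{-1/s_*}\,\mathbb Q(X'\in B)^{\gamma_*}.$$

For instance, suppose fresh simulation gives recovery a probability of 1%. Then for 95% of patients, the counterfactual probability of recovering without rejoining the observed trajectory is below 8%.

### 3.4 Information About the Observed Trajectory

**Theorem 3.** For any trajectory pair, the mutual information under $\mathbb P$ satisfies
$$\mathbb E_{\mathbb P}J-(1+\log2)\,\mathbb E_{\mathbb P}N\ \le\ I(X;X')\ \le\ \mathbb E_{\mathbb P}J .$$
The total variation distance satisfies
$$d_{\rm TV}(\mathbb P,\mathbb Q)\le2\,\mathbb P(N\ge1).$$
Neither upper bound can be improved by a constant factor.

The trajectories here may separate and rejoin any number of times. Both $N$ and $J$ can be read off sampled pairs of trajectories. The theorem therefore measures how individualized a counterfactual analysis is, using samples that the analysis already produces.

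### 3.5 Changing a Single Action

Theorem 2 gives $\mathbb P(N=0)\le\mathbb Q(N=0)^{\gamma_*}$, which limits how much shared noise can delay a coincidence. Section 5.3 shows that some delay is possible. It cannot occur if we change one action and then return to the same Markov policy.

**Theorem 4.** Suppose that for each $t\ge2$, the distributions $p_t$ and $q_t$ come from one Markov kernel, evaluated at $X_{t-1}$ and $X'_{t-1}$ respectively. Then $\mathbb P(N=0)\le\mathbb Q(N=0)$. Moreover, for every $D\subseteq\mathcal S$,
$$\mathbb P(X_T\in D,\ X'_T\notin D)\le\mathbb Q(X_T\in D,\ X'_T\notin D).$$

Take $D$ to be death. Learning only that the patient died can then never raise the probability that they would have survived under the other action.

## 4. Related Work

The closest work is that of Kazemi et al. (2024), who raised the concern that Gumbel-Max counterfactuals can degenerate into interventional predictions. Their Proposition 3.1 proves independence for transitions with disjoint supports, and they call a transition influenced whenever the supports overlap. That proposition is the case $T=1$, $\kappa=0$ of Theorem 3. Our results quantify influence under arbitrary overlap and over whole trajectories.

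Lally et al. (2025) note that the Gumbel-Max SCM can raise the probability of a state that was not observed, which is the phenomenon $w_{ij}>1$. Haugh & Singal (2023) and Lally et al. (2025; 2026) bound counterfactuals over classes of SCMs for a given environment. We fix the mechanism and optimize over environments. Buesing et al. (2019) show that counterfactual and fresh rollouts have the same marginal law, whereas our subject is their joint law with the observation.

The agreement probability $\kappa$ is well studied (Moulton & Jiang, 2018; Angel & Spinka, 2019; Lorberbom et al., 2021; Daliri et al., 2024), and Lemma 2(d) follows from the known formula for $\pi_{ii}$. Closed forms for switching probabilities appear in the discrete-choice literature (de Palma & Kilani, 2005), so Lemma 1 should be read as a geometric restatement. Norms such as $\ell$ are standard in the theory of max-stable laws (Molchanov, 2008).

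We also borrow three classical tools: polynomial majorants for moment problems (Karlin & Studden, 1966), change of measure through moments of a likelihood ratio (see van Erven & Harremoës, 2014), and the correlation inequality of Harris (1960). We know of no earlier version of Theorems 1–4.

## 5. Illustrative Analysis

### 5.1 A Three-State Environment

**Environment:** There are three states and two actions. From any state, the actions $a$ and $a'$ lead respectively to
$$p=(1-\varepsilon,\,0,\,\varepsilon),\qquad q=(0,\,1-\varepsilon,\,\varepsilon).$$
State 3 can be thought of as a rare complication, equally likely under both treatments.

**Coupling:** The outer boundary of $K$ has one corner, at $u=v=1/(2-\varepsilon)$. Hence
$$w_{12}=L=\frac2{2-\varepsilon},\qquad w_{13}=w_{32}=\frac L2,\qquad\kappa=\frac\varepsilon{2-\varepsilon}.$$
As $\varepsilon\to0$,
$$\mathbb EW^s=(1-\varepsilon)^2L^s+2\varepsilon(1-\varepsilon)(L/2)^s=1-\lambda(s)\kappa+O(\varepsilon^2).$$
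This proves both optimality claims in Theorem 1.

For $T=1$, we also get $d_{\rm TV}(\mathbb P,\mathbb Q)=2(1-\varepsilon)^2\kappa$, so the factor two in Theorem 3 is optimal. The upper bound on information is attained when the two worlds follow the same kernels from the same constant seed, since both sides then equal the entropy of $X$.

### 5.2 The Exponent Cannot Be Improved

We prove Theorem 2(b). Let the observed policy always take $a$, and the target policy always take $a'$. Put $c=2^{-s_*}$, so that $1-c=s_*/4$. Fix a positive integer $k$, and set $n=k/c$ and $\varepsilon=n/T$. Let $A$ be the event that $N=0$ and each trajectory visits state 3 exactly $k$ times.

Let $T\to\infty$. Under $\mathbb P$, the counts of the pairs $(3,2)$, $(1,3)$ and $(3,3)$ converge to independent Poisson variables, each of mean $n/2$. Under $\mathbb Q$, the limiting means are $n$, $n$ and $0$. Therefore
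$$\mathbb Q(A)\to Q_k:=e^{-2n}\Big(\frac{n^k}{k!}\Big)^2,\qquad \mathbb P(A)\to P_k:=e^{n/2}4^{-k}Q_k .$$
Let $\theta=\frac12-2c\log2$, which is positive because $c<1/8$. Then $\log(P_k/Q_k)=n\theta$. By Stirling's formula,
$$\log Q_k=-n\,(2-2c-2cs_*\log2)+O(\log k)=-s_*n\theta+O(\log k).$$
It follows that
$$\log(P_k/Q_k^\gamma)=s_*n\theta\,(\gamma-\gamma_*)+O(\log k),$$
which tends to infinity when $\gamma>\gamma_*$. Taking $k$ large, and then $T$ large, completes the proof. ∎

### 5.3 Shared Noise Can Keep Trajectories Apart

Start in state 1, and modify each policy so that it takes the opposite action while in state 3. Again let $\varepsilon=n/T$. Then $\mathbb P(N=0)\ge\pi_{12}^T\to e^{-3n/2}$.

After either of the pairs $(3,2)$ or $(1,3)$, the two policies take the same action. Under $\mathbb Q$, they then coincide with probability at least $1-2\varepsilon$. Hence
$$\mathbb Q(N=0)\le(1-\varepsilon)^{2(T-1)}+2\varepsilon\to e^{-2n}.$$
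So no exponent above $3/4$ is possible even for the single event $\{N=0\}$ and stationary Markov policies.

## 6. Conclusion

A Gumbel-Max counterfactual is tied to the observed episode through the states that the two share. Without shared states, it obeys a sharp power-law comparison with fresh simulation at every horizon. An expert reviewing a flagged episode could usefully be shown its coincidences and their surprisal.

Our results assume that the observed trajectory is drawn from the model. They also assume that the target policy does not consult the observed future, which excludes the hindsight-optimized policies of Tsirtsis et al. (2021). Extending the comparison to misspecified models is a natural next step. We have also not determined the best exponent for the particular event $\{N=0\}$ under Markov policies, which lies between $\gamma_*$ and $3/4$.

## Appendix A. Omitted Proofs

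### A.1 Proof of Lemma 1

Both sides vanish if $p_iq_j=0$, so assume otherwise. The variables $E_l=e^{-g_l}$ are independent standard exponentials. The outcome $Y$ minimizes $E_l/p_l$, and $Y'$ minimizes $E_l/q_l$.

Substitute $E_i=p_iu$ and $E_j=q_jv$. Up to a null set, the event $\{Y=i,Y'=j\}$ says that
$$p_iu>q_iv,\qquad q_jv>p_ju,\qquad E_l>\max(p_lu,q_lv)\ \text{ for }l\ne i,j.$$
The first two conditions define the cone $r_i<u/v<r_j$. On this cone, $p_iu$ and $q_jv$ are the $i$th and $j$th terms of $\ell$. Therefore
$$\pi_{ij}=p_iq_j\iint_{r_i<u/v<r_j}e^{-\ell(u,v)}\,du\,dv .$$
By homogeneity, the part of the cone where $\ell\le z$ has area $z^2w_{ij}/2$. The integral thus equals $\int_0^\infty e^{-z}z^2w_{ij}/2\,dz=w_{ij}$. ∎

### A.2 Proof of Lemma 2

Let $\xi=x_i$ and $\zeta=x_j$, with $i\sim p$ and $j\sim q$ independent. Both lie in $[0,L]$, and $W=(\zeta-\xi)_+$.

The set $\{\ell=1\}$ is a polygonal arc from $(0,1)$ to $(1,0)$. Parametrize it as $(u(x),v(x))$, where $x\in[0,L]$ is twice the area swept out from the origin. This means that $vu'-uv'=1$.

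If $x$ is not one of the $x_l$, then $p_lu>q_lv$ exactly when $x_l<x$. Hence
$$\Pr(\xi<x)\,u+\Pr(\zeta>x)\,v=1,\qquad \Pr(\xi<x)\,u'+\Pr(\zeta>x)\,v'=0 .$$
Together with $vu'-uv'=1$, these equations force
$$u'(x)=\Pr(\zeta>x),\qquad v'(x)=-\Pr(\xi<x).\tag{1}$$
Integrating gives
$$\mathbb E(\zeta-x)_+=1-u(x),\qquad\mathbb E(x-\xi)_+=1-v(x).\tag{2}$$

**Part (a).** By (2), $\mathbb E\zeta=1$ and $\mathbb E\xi=L-1=\eta$. So $1-\kappa=\mathbb EW\ge\mathbb E(\zeta-\xi)=1-\eta$.

Next, $W^2=2\int_0^L(x-\xi)_+\mathbf 1\{\zeta>x\}\,dx$. By independence, (1) and (2),
$$\mathbb EW^2=2\int_0^L(1-v)u'\,dx=2-2\,\mathrm{area}(K)=1-\eta .$$

**Part (b).** Similarly, $W^3=6\int_0^L(x-\xi)_+(\zeta-x)_+\,dx$, so
$$\mathbb EW^3=6\int_0^L(1-u)(1-v)\,dx.$$
The map $(\rho,x)\mapsto\rho\,(u(x),v(x))$ has absolute Jacobian $\rho$. Thus any $f$ that is homogeneous of degree $m$ satisfies $\int_0^Lf(u(x),v(x))\,dx=(m+2)\iint_Kf$. This gives
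$$\mathbb EW^3=6\iint_K\big(2-3(u+v)+4uv\big)\,du\,dv .$$
The unit triangle contributes exactly 1, which settles the case $\eta=0$. Assume now that $\eta>0$.

On the rest of $K$, use the coordinates $\sigma=u-v$ and $y=u+v-1$. The integrand becomes $y^2-y-\sigma^2$, and $du\,dv=\frac12d\sigma\,dy$. The region becomes $\{|\sigma|\le1,\ 0\le y\le h(\sigma)\}$, where $h$ is concave, $h(\pm1)=0$, and $\int h=\eta$. With $\varphi(y)=y^2/2-y^3/3$, we obtain
$$\mathbb EW^3=1-3\int_{-1}^1\big(\sigma^2h(\sigma)+\varphi(h(\sigma))\big)\,d\sigma.\tag{3}$$
We bound the two terms separately.

For the first, put $\bar h(\sigma)=h(\sigma)+h(-\sigma)$. This function is concave and vanishes at 1, so $\bar h(\sigma)/(1-\sigma)$ is nondecreasing on $[0,1)$. Two nondecreasing functions of one variable are nonnegatively correlated. Applying this under the probability density $2(1-\sigma)$ gives
$$\int_{-1}^1\sigma^2h=\int_0^1\sigma^2\bar h\ \ge\ \int_0^12\sigma^2(1-\sigma)\,d\sigma\cdot\int_0^1\bar h=\frac\eta6.\tag{4}$$

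For the second, let $\sigma$ be uniform on $[-1,1]$. The variable $V=h(\sigma)-\eta/2$ has mean zero. Let $V_0$ be its largest value. The length of $\{h\ge y\}$ is concave in $y\in[0,\max h]$, being the width of a convex set, and it tends to 2 as $y\downarrow0$. Consequently $V$ has a nondecreasing density on $(-\infty,V_0)$, and possibly an atom at $V_0$.

Consider the odd function $\psi(z)=z(z^2-V_0^2)$. It vanishes at $V_0$ and is nonpositive for $z\le-V_0$. For $0<z<V_0$, we have $\psi(z)=-\psi(-z)\le0$, and the density at $z$ is at least the density at $-z$. Hence $\mathbb EV^3=\mathbb E\psi(V)\le0$. Expanding the cubic $\varphi$ about $\eta/2$,
$$\mathbb E\varphi(h(\sigma))=\varphi(\eta/2)+\frac{1-\eta}2\,\mathbb EV^2-\frac13\,\mathbb EV^3\ \ge\ \varphi(\eta/2).$$
Therefore $\int_{-1}^1\varphi(h)\ge\eta^2/4-\eta^3/12$. Substituting this and (4) into (3) proves (b).

**Part (c).** By (2), $\kappa=1-\mathbb EW=\mathbb Eu(\xi)=\mathbb Ev(\zeta)$. By (1), $u$ is nondecreasing and 1-Lipschitz, so $u(\zeta)-u(\xi)\le W$. Since $u+v\ge1$ on the arc,
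$$1-W\le1-u(\zeta)+u(\xi)\le v(\zeta)+u(\xi).$$
The right side is nonnegative and has mean $2\kappa$.

**Part (d).** Summing Lemma 1 along a row or a column and using (2) gives $\pi_{ii}=p_iu(x_i)=q_iv(x_i)$. Both $u(x_i)$ and $v(x_i)$ are at most 1, and at least one of them is at least $1/2$. ∎

### A.3 Proof of Theorem 1

Optimality was shown in Section 5.1. For $s=3$, Lemma 2 gives $\mathbb EW^3\le1-\eta/2\le1-\kappa/2$. Now fix $s\in(3,s_*]$.

The plan is to bound $z^s$ by a cubic that is exact at $z=1/2$ and $z=1$, the nonzero values of $W/L$ in Section 5.1. Put $c=2^{-s}$ and $b=2sc$, and let $M(z)=a_0+a_2z^2+a_3z^3$, where
$$a_3=\frac{16(1-c)-12b}5,\qquad a_2=b-\frac34a_3,\qquad a_0=1-b-\frac14a_3 .$$
Then $M(1)=1$, $M(1/2)=c$ and $M'(1/2)=b$. Since $c\le1/8$ and $b\le3/4$, we have $a_3>0$.

A nonzero combination of four distinct real powers has at most three positive zeros, counted with multiplicity. (Divide by one power, differentiate, and apply Rolle's theorem inductively.) The function $z^s-M(z)$ has a double zero at $1/2$ and a zero at $1$. These are therefore all its positive zeros, with exactly those multiplicities. It is positive for large $z$, so $z^s\le M(z)$ on $[0,1]$.

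Take $z=W/L$ and apply Lemma 2(a) and (b):
$$
\begin{aligned}
L^{3-s}\,\mathbb EW^s&\le a_0(1+\eta)^3+a_2(1-\eta^2)+a_3\big(1-\tfrac12\eta-\tfrac34\eta^2+\tfrac14\eta^3\big)\\
&=1-(1-4c)\eta+(3a_0-b)\eta^2+(1-b)\eta^3 .
\end{aligned}
$$
As $b<1$ and $\eta\le1$, the last two terms sum to at most
$$(3a_0+1-2b)\,\eta^2=\frac{4c}5\,\big(2^{s+1}+3-8s\big)\,\eta^2 .$$
The expression in parentheses on the right is convex in $s$. It equals $-5$ at $s=3$, and it is negative at $s=3.7$ because $2^{4.7}<26$. Those two terms can therefore be dropped.

Finally, $1-4c=s-3+\lambda(s)$, and $L^{s-3}\le1+(s-3)\eta$ by concavity. Hence
$$\mathbb EW^s\le\big(1+(s-3)\eta\big)\big(1-(s-3+\lambda(s))\eta\big)\le1-\lambda(s)\eta\le1-\lambda(s)\kappa .\qquad∎$$

### A.4 Proofs of Theorem 2 and Corollary 1

Part (b) of the theorem was proved in Section 5.2. Write $\pi_t,w_t,\kappa_t$ for the one-step quantities belonging to $(p_t,q_t)$, and set $W_t=w_t(X_t,X'_t)$. By Lemma 1, the likelihood ratio factors as $d\mathbb P/d\mathbb Q=RG$, where
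$$R=\prod_{t\geq1:\,X_t\ne X'_t}W_t,\qquad G=\prod_{t\geq1:\,X_t=X'_t}\frac{\pi_t(X_t,X_t)}{p_t(X_t)\,q_t(X_t)} .$$
Lemma 2(d) gives
$$2^{-N}e^J\le G\le e^J.\tag{5}$$

Suppose that $s>1$ and $\lambda\ge0$ satisfy $\mathbb EW^s+\lambda\kappa\le1$ for all $p,q$. Step $t$ contributes one factor to the product $R^{s-1}\lambda^N$. Given the past, its mean under $\mathbb P$ is
$$\sum_{i\ne j}p_t(i)\,q_t(j)\,w_t(i,j)^s+\lambda\kappa_t\le1 .$$
By iterated conditioning,
$$\mathbb E_{\mathbb P}\big[R^{s-1}\lambda^N\big]\le1.\tag{6}$$

**Part (a).** By Theorem 1, we may take $s=s_*$ and $\lambda=0$. On $\{N=0\}$ the likelihood ratio is $R$, so (6) becomes
$$\mathbb E_{\mathbb Q}\big[R^{s_*}\mathbf 1\{N=0\}\big]\le1.\tag{7}$$
For $A\subseteq\{N=0\}$, Hölder's inequality now gives $\mathbb P(A)=\mathbb E_{\mathbb Q}[R\,\mathbf 1_A]\le\mathbb Q(A)^{1-1/s_*}$.

**Part (c).** Let $Z=R^{s-1}\lambda(s)^N$, which is positive $\mathbb P$-almost surely. Hölder's inequality gives
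$$\mathbb P(A)\le(\mathbb E_{\mathbb P}Z)^{1/s}\,\big(\mathbb E_{\mathbb P}[\mathbf 1_AZ^{-1/(s-1)}]\big)^{1-1/s}.$$
The first factor is at most 1 by (6). For the second,
$$\mathbb E_{\mathbb P}\big[\mathbf 1_AR^{-1}\lambda(s)^{-N/(s-1)}\big]\le\mathbb E_{\mathbb Q}\big[\mathbf 1_AG\,\lambda(s)^{-N/(s-1)}\big],$$
and $G\le e^J$ by (5). ∎

**Corollary 1.** Let $m(o)=\mathbb E_{\mathbb Q}[R^{s_*}\mathbf 1\{N=0\}\mid O=o]$. By (7) and Markov's inequality, $m(O)\le1/\delta$ with probability at least $1-\delta$. The record has the same law under $\mathbb P$ and $\mathbb Q$, and under $\mathbb Q$ it is independent of $X'$. By Hölder's inequality,
$$\mathbb P(X'\in B,N=0\mid O=o)=\mathbb E_{\mathbb Q}\big[R\,\mathbf 1\{X'\in B,N=0\}\mid O=o\big]\le m(o)^{1/s_*}\,\mathbb Q(X'\in B)^{\gamma_*}.\qquad∎$$

### A.5 Proof of Theorem 3

Optimality was shown in Section 5.1. In the notation above,
$$I(X;X')=\mathbb E_{\mathbb P}\log R+\mathbb E_{\mathbb P}\log G.$$

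Lemma 2(a) gives $\mathbb EW^2+\kappa\le1$. So (6) holds with $s=2$ and $\lambda=1$, and Jensen's inequality yields $\mathbb E_{\mathbb P}\log R\le0$.

In the other direction, the conditional mean increment of $\log R$ at one step is $\mathbb E[W\log W]\ge\mathbb E[W-1]=-\kappa$. Summing over steps gives $\mathbb E_{\mathbb P}\log R\ge-\mathbb E_{\mathbb P}N$. Both information bounds now follow from (5).

For total variation, recall that $W_t=0$ at a coincidence. Hence $\min(1,RG)\ge\prod_t\min(1,W_t)$. Telescoping this product,
$$d_{\rm TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb Q}\big[1-\min(1,RG)\big]\le\sum_{t=1}^T\mathbb E_{\mathbb Q}\Big[(1-W_t)_+\prod_{r<t}W_r\Big].$$
By Lemma 2(c), the conditional mean of $(1-W_t)_+$ given the past is at most $2\kappa_t$. The product over $r<t$ is the likelihood ratio of the past, multiplied by the indicator that no coincidence has yet occurred. So the $t$th term is at most twice the $\mathbb P$-probability that the first coincidence occurs at time $t$. Summing over $t$ completes the proof. ∎

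### A.6 Proof of Theorem 4

Harris's inequality states that two events, both nondecreasing in each of finitely many independent real variables, are nonnegatively correlated. In Definition 1, the events $\{Y\in B\}$ and $\{Y'\in B\}$ are nondecreasing in $g_i$ for $i\in B$, and in $-g_i$ for $i\notin B$. Therefore $\Pr(Y\in B,Y'\in B)\ge p(B)q(B)$ for every $B\subseteq\mathcal S$. It follows that
$$\sum_{i,j}\pi_{ij}f(i,j)\ge\sum_{i,j}p_iq_jf(i,j)\tag{8}$$
whenever $f$ is a nonnegative combination of functions of the form $\mathbf 1_B(i)\mathbf 1_B(j)$.

For $t\ge1$, let $F_t$ be the random map that sends a state at time $t$ to the resulting state at time $T$. It depends only on the Gumbel variables after time $t$, and by hypothesis both worlds use the same map. The function
$$f_t(i,j)=\Pr\big(F_t(i)=F_t(j)\big)=\mathbb E\sum_{z\in\mathcal S}\mathbf 1_{F_t^{-1}(z)}(i)\,\mathbf 1_{F_t^{-1}(z)}(j)$$
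has the form required in (8).

Let $\tilde f_t(i,j)$ be the probability that independent chains, started from $i$ and $j$ at time $t$, coincide at some time in $\{t,\dots,T\}$. We have $f_T=\tilde f_T$, and both $f_t$ and $\tilde f_t$ equal 1 on the diagonal. Off the diagonal, $f_{t-1}$ is the average of $f_t$ under the Gumbel-Max coupling, while $\tilde f_{t-1}$ is the average of $\tilde f_t$ under the product coupling. By (8) and backward induction, $f_1\ge\tilde f_1$. One more application of (8), at the first step and conditionally on the seeds, gives $\mathbb P(N\ge1)\ge\mathbb Q(N\ge1)$.

For the second claim, take instead
$$f_t(i,j)=\Pr\big(F_t(i)\in D,\ F_t(j)\in D\big),\qquad\tilde f_t(i,j)=\Pr\big(F_t(i)\in D\big)\Pr\big(F_t(j)\in D\big).$$
Again $f_t$ has the form required in (8), and now the two recursions hold for all $i,j$. The same induction gives $\mathbb P(X_T\in D,X'_T\in D)\ge\mathbb Q(X_T\in D,X'_T\in D)$. Subtracting both sides from the probability that $X_T\in D$ proves the claim. ∎
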